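# Sample-dependent mean-field theory and dynamical universality of random neural networks with convergent or divergent motifs of fixed strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory normally assigns a random neural network a phase determined by its synaptic statistics. We study the Gaussian tanh network in which either the convergent or the divergent motif has a fixed correlation $\tau\in(0,1)$, with zero mean coupling and no other motif. On bounded time intervals and from Gaussian initial data, we prove convergence to a mean-field equation that is itself random. One Gaussian field represents the individual network across initial conditions and stimuli. We then show that the possible attractors are essentially unrestricted. Fix any gain, any such $\tau$, and any smooth flow on a closed manifold. With probability bounded away from zero as the size $N$ grows, the network has an exponentially attracting invariant manifold carrying a slowed-down copy of that flow, up to a prescribed $C^1$ error. The probability bound depends on the flow and the error, and may be very small. For gains below $1/4$ the effect disappears whenever $\tau\to0$. The proof also shows that a typical network, with or without the motif, can be given any such attractor by a rank-one change of order $1/N$ per synapse.

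## I. Introduction

Cortical synapses are not placed independently. Pairs of connections that share a neuron occur at frequencies different from chance [1], and these second-order motifs are among the few features of local wiring that can be estimated from small samples. One would like to turn such statistics into a prediction of the dynamics.

The standard tool is the dynamic mean-field theory (DMFT) of Sompolinsky, Crisanti and Sommers [2]. Yang and Choi [3] extended it to all four second-order motifs and obtained phase diagrams containing fixed points, limit cycles and chaos. Their derivation takes the three-neuron correlations to be of order $1/N$. They noted that an isolated convergent or divergent correlation can instead be held fixed, and that individual networks then behave differently from one another. They left the description of this realization-specific dynamics as an open problem.

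Parts of the picture are known. For the closely related ensemble of Rajan and Abbott [4], Tao proved that the outlier eigenvalues remain random as $N\to\infty$ [5]. Landau and Sompolinsky observed realization-dependent activity in a model of this kind [6]. Hayakawa and Fukai [7], and recently Sherf, Bassler, Josić and Pitkow [8], derived stochastic mean-field theories by prescribing a collective input and asking how likely the network is to reproduce it. These derivations are not rigorous, and they do not determine which attractors a network can have.

Here we address both questions for the tanh network with one such motif, zero mean coupling and no other correlations. Theorem 1 proves a mean-field limit on bounded time intervals, jointly for finitely many trials on the same network. Theorem 2, the main result, concerns all times. At every gain and every fixed motif strength, every smooth flow on a closed manifold occurs on an attracting invariant manifold with nonvanishing probability, up to a change of time scale and a small $C^1$ error. In particular, chaos occurs at arbitrarily small gain, and stable limit cycles occur at arbitrarily large gain. Theorem 3 shows that, for gains below $1/4$, this requires a motif strength that does not tend to zero.

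Universality results are known for networks whose weights or feedback are designed or trained [9–12], and correlated rank-one structure is known to enlarge the repertoire of a random network [13]. In Theorem 2(i) nothing is designed: the network is a single draw from the motif ensemble. The main technical difficulty is that the connectivity matrix has norm of order $\sqrt N$. We overcome it with a regularity estimate that holds simultaneously for all input histories.

## II. Network model

### A. Dynamics and connectivity

The currents obey

$$\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j),\qquad \phi=\tanh. \tag{1}$$

Let $Z_{ij}$ and $\zeta_i$ be independent standard Gaussian variables. For a gain $g>0$ and a motif strength $\tau\in[0,1)$, set

$$J^{\rm div}_{ij}=\frac{\gamma Z_{ij}+\kappa\zeta_j}{\sqrt N},\qquad J^{\rm con}_{ij}=\frac{\gamma Z_{ij}+\kappa\zeta_i}{\sqrt N},\qquad \gamma=g\sqrt{1-\tau},\quad \kappa=g\sqrt\tau. \tag{2}$$

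Self-couplings are included. Two synapses have correlation $\tau$ if they leave the same neuron (divergent) or enter the same neuron (convergent). These are the isolated-motif ensembles of Ref. [3], and $\gamma$ is the effective gain defined there.

Write $W=\gamma Z/\sqrt N$. The motif acts through one collective input,

$$b_N=\frac{\kappa}{\sqrt N}\sum_j\zeta_j\phi(x_j)\quad\text{(divergent)},\qquad b_N=\frac{\kappa}{\sqrt N}\sum_j\phi(x_j)\quad\text{(convergent)}. \tag{3}$$

Neuron $i$ receives $b_N$ in the first case and $\zeta_ib_N$ in the second.

### B. Eigenspectrum of the connectivity matrix

Since $\phi$ is odd, we may multiply $x_i$ by $\operatorname{sgn}\zeta_i$ in the convergent network. This preserves the law of $W$ and brings both ensembles to the form

$$J=W+\frac{\kappa}{\sqrt N}\,m\nu^{\mathsf T},\qquad (m_i,\nu_i)=(1,\zeta_i)\ \text{ or }\ (|\zeta_i|,\operatorname{sgn}\zeta_i), \tag{4}$$

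with $W$, $m$ and $\nu$ independent. An eigenvalue $\lambda$ outside the spectrum of $W$ solves $1=\kappa N^{-1/2}\nu\cdot(\lambda-W)^{-1}m$. The right side has the normalization of a central limit theorem, so it stays random. This is the origin of the Gaussian power series in Ref. [5]. The next section gives its nonlinear counterpart.

## III. Dynamic mean-field theory

Give each neuron an independent standard Gaussian vector $\omega_i$ of fixed dimension. A *trial* is a $C^1$ path $\theta$ on $[0,T]$ of the same dimension. In this trial neuron $i$ starts at $\omega_i\cdot\theta(0)$ and receives the external input $\omega_i\cdot(\dot\theta+\theta)$. The choice $\theta(t)=e^{-t}\theta(0)$ gives Eq. (1) with Gaussian initial data.

Following Refs. [7,8], we first replace the collective input by a prescribed signal $\dot u+u$. For an index $\alpha=(\theta,u,t)$ with $u$ Lipschitz, the single-site current is

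$$x_\alpha=\omega\cdot\theta(t)+m\,u(t)+z_\alpha. \tag{5}$$

Here $m=1$ for the divergent motif and $m\sim\mathcal N(0,1)$ for the convergent motif. The centered Gaussian field $z$, the vector $\omega$ and $m$ are independent, and

$$C(\alpha,\alpha')=\mathbb E\,\phi(x_\alpha)\phi(x_{\alpha'}),$$
$$\mathbb E\,z_\alpha z_{\alpha'}=\gamma^2\int_0^t\!\!\int_0^{t'}e^{-(t-s)-(t'-s')}\,C\big((\theta,u,s),(\theta',u',s')\big)\,ds'\,ds. \tag{6}$$

These equations determine $C$ uniquely (Appendix C). Let $\Xi$ be a centered Gaussian field with covariance $C$, independent of the single-site variables.

**Theorem 1.** *Fix either motif, $g>0$, $\tau\in[0,1)$, $T<\infty$ and finitely many trials. The field $\Xi$ has a version for which, almost surely, each equation*

$$\dot u=-u+\kappa\,\Xi(\theta,u,t),\qquad u(0)=0, \tag{7}$$

*has a unique Lipschitz solution $u^\theta$. Run all the trials on the same matrix $J$. As $N\to\infty$, their collective inputs converge jointly in law, in $C[0,T]$, to $\dot u^\theta+u^\theta$. Jointly with these, the empirical distribution of the neurons' trajectories converges to the conditional law, given $\Xi$, of the processes (5) with $u=u^\theta$.*

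For $\tau=0$ we have $u^\theta=0$ and recover the classical theory. For $\tau>0$ and $\theta(0)\ne0$, the collective input is already a nondegenerate Gaussian variable at time zero. It shifts the population mean in divergent networks and changes the population variance in convergent ones, as found in Ref. [8].

The same field $\Xi$ serves every trial, so it plays the role of the individual network. Its finite-size version is the open-loop response $N^{-1/2}\nu\cdot\phi(x)$ of the given matrix.

## IV. Repertoire of attractors

### A. Every flow occurs

Let $M$ be a smooth compact manifold without boundary, not necessarily connected, and let $f$ be a smooth vector field on it. We say that a network *$\varepsilon$-realizes $(M,f)$ at speed $c$* if there are a $C^1$ embedding $X:M\to\mathbb R^N$ and a vector field $\tilde f$ with $\|\tilde f-f\|_{C^1}<\varepsilon$ such that:

- $X$ maps solutions of $\dot\xi=c\tilde f(\xi)$ to solutions of Eq. (1);
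- $X(M)$ attracts a neighborhood of itself exponentially fast.

**Theorem 2.** *Fix either motif, $g>0$, $(M,f)$, a smooth function $H$ on $M$, and $\varepsilon>0$. There is $c>0$ with the following properties.*

*(i) Let $0<\tau<1$. There are $p_0,b_0,\delta>0$ such that, for all large $N$, the network $\varepsilon$-realizes $(M,f)$ at speed $c$ with probability at least $p_0$. The same bound holds with two further requirements:*

- *$|b_N-b_0-H(\xi)|<\varepsilon$ at every point $X(\xi)$;*
- *every trajectory starting on $X(M)+\delta\omega$ converges to $X(M)$, where $\omega\in\mathbb R^N$ is an independent standard Gaussian vector.*

*(ii) Let $0\le\tau<1$. There is $K$ such that, for all large $N$, the following holds with probability at least $1-\varepsilon$. For some $h\in[-K,K]^N$, the network with couplings $J^{\rm div}_{ij}+h_j/N$, respectively $J^{\rm con}_{ij}+\zeta_ih_j/N$, $\varepsilon$-realizes $(M,f)$ at speed $c$.*

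The further requirements in (i) say that the flow is visible in the collective input and that the attractor withstands a random kick of fixed size per neuron.

Taking $M$ finite gives any number of stable fixed points. A circle with a constant field gives a stable limit cycle. Suspensions of hyperbolic toral automorphisms are structurally stable, and give chaotic attractors with any prescribed number of positive Lyapunov exponents. Disjoint unions give coexistence of any finite collection of these. Each example has nonvanishing probability at every $g>0$ and every $\tau\in(0,1)$.

The mechanism has four steps.

1. A large collective input saturates most neurons. The driven network then forgets its initial state, whatever the gain (Appendix A).
2. Small fractions of the neurons have atypical rows of $W$ and remain responsive. These fractions are positive, and they contain a copy of any finite feedforward circuit (Appendix E).
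3. A suitable circuit, closed through the one collective input, generates the desired flow (Appendix D).
4. Reading out that circuit needs a bias of order $N^{-1/2}$ in each $\nu_j$. This bias has bounded Euclidean norm, so it arises by chance with probability bounded below (Appendix F).

### B. Vanishing motif strength

**Theorem 3.** *Fix either motif and $g<1/4$. There is $C$ such that, for every sequence $\tau_N\in[0,1)$, the origin is globally asymptotically stable with probability at least $1-C\sqrt{\tau_N}-o(1)$.*

At these gains nontrivial attractors disappear whenever $\tau_N\to0$, however slowly. For small fixed $\tau>0$, quiescence and chaos both have probabilities bounded away from zero and one.

## V. Discussion

A convergent or divergent correlation of fixed strength does not select a phase. It selects a probability distribution over dynamical systems, described on bounded time intervals by Eq. (7). By Theorem 2, no structurally stable flow on a closed manifold is excluded at any parameter value. The outlier-dominated samples reported in Ref. [3] are therefore part of a much larger repertoire that persists as $N\to\infty$.

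Theorem 2(ii) also bears on computation. With $\tau=0$ it says that one linear feedback loop, the architecture of Ref. [14], can give a typical Gaussian reservoir any of these attractors, even at gains above the transition to chaos. It does not provide a learning rule.

The results have limits. Our bound $p_0$ is extremely small, and the attractors we construct are slow and strongly saturated. We do not determine which attractors are most common, or which are reached from zero-mean initial data. Theorem 1 does not cover the stationary limit. Reciprocal and chain correlations are not treated, nor are simultaneous convergent and divergent correlations.

## Appendix A: The driven network

We use the form (4). Write $\|v\|_r=(N^{-1}\sum_i|v_i|^r)^{1/r}$, $\|v\|=\|v\|_2$ and $\langle v,v'\rangle=v\cdot v'/N$. For a set $S$ of neurons, $\langle v\rangle_S$ and $\|v\|_S$ are the mean and root mean square over $S$. Diagonal matrices are identified with vectors.

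Fix $p=7/2$ and $q=14/3$, so that $1/p+1/q=1/2$. Then

$$\|vv'\|\le\|v\|_q\|v'\|_p,\qquad \|v\|_p\le N^{3/14}\|v\|,\qquad \|v\|_q\le\min\big(\|v\|^{3/7},\|v\|_p^{3/4}\big), \tag{A1}$$

where the last inequality assumes $|v_i|\le1$. With high probability (w.h.p.), meaning probability tending to one, $\|W\|_{\rm op}\le3\gamma$ and $\|m\|_p\le2$. We work on this event.

Let $(L\beta)(t)=\int_{-\infty}^te^{-(t-s)}\beta(s)\,ds$. Let $\mathcal U_\Lambda$ be the convex set of paths $u$ with $|u|\le\Lambda$ and Lipschitz constant at most $2\Lambda$. It contains $L\beta$ whenever $|\beta|\le\Lambda$. For $u\in\mathcal U_\Lambda$ define

$$x[u]=x^\circ+mu+z,\qquad \dot z=-z+W\phi(x[u]). \tag{A2}$$

This system does not involve $\nu$. We use it in three settings:

- **(F)** $t\in[0,T]$, $z(0)=0$, $x_i^\circ=\omega_i\cdot\theta(t)$.
- **(Q)** $t\in\mathbb R$, $x^\circ=0$, $g<1/4$.
- **(S)** $t\in\mathbb R$, $x^\circ=b_0m$, with $b_0$ a large constant.

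In (Q) and (S), $z$ is the bounded solution. In all settings $\|z\|\le3\gamma$, and $\|\dot x^\circ\|\le C$ w.h.p. Constants $C$ never depend on $N$ or $b_0$; constants $C_N$ may.

Call a state $x^\circ+mu+z$ *admissible* if $|u|\le\Lambda+1$ and $\|z\|\le3\gamma+1$. A *slope matrix* is the diagonal matrix of difference quotients of $\phi$ between two admissible states, with derivatives where coordinates agree.

**Lemma A.** *W.h.p., for every measurable family $D(t)$ of slope matrices, the propagator of $\dot y=(-1+WD(t))y$ satisfies*

$$\|U(t,s)\|_{\rm op}\le Ce^{-(t-s)/2}. \tag{A3}$$

*In (F) and (Q) this holds for all diagonal matrices with entries in $[0,1]$. In (S), $\sigma=1-\phi(x)$ satisfies, at every admissible state,*

$$\|\sigma\|_1\le Cb_0^{-1/2},\qquad \|\sigma\mathbf 1_{\{m\ge1\}}\|_1\le Cb_0^{-2}. \tag{A4}$$

*Proof.* In (F) use Gronwall's inequality. In (Q), $\|W\|_{\rm op}\le1/2$ w.h.p.

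In (S), $x_i\ge b_0m_i/2-|z_i|$ and $\sigma_i\le2\min(1,e^{-2x_i})$. Chebyshev's inequality applied to $z$ gives $\|\sigma\mathbf 1_{\{m\ge\mu\}}\|_1\le C(b_0\mu)^{-2}$. W.h.p. at most a fraction $b_0^{-1/2}$ of the neurons have $m_i<b_0^{-1/2}$. This proves (A4). Since $\phi'\le2(1-\phi)$, the root mean square of every slope matrix is uniformly small when $b_0$ is large.

Put $w=3\gamma$. A Gaussian norm bound and a union bound give $\rho>0$ such that, w.h.p., every submatrix of $W$ with at most $\rho N$ rows and columns has norm at most $1/(8w)$. A slope matrix $D$ has at most $\rho N$ entries larger than $\|D\|/\sqrt\rho$. Splitting off those entries gives $\|DWD'\|_{\rm op}\le1/(4w)$ for any two slope matrices, once $b_0$ is large. Hence $\|WD_1\cdots WD_n\|_{\rm op}\le2\max(1,w)2^{-n}$. Summing the Dyson series proves (A3). ∎

The difference of two solutions obeys a linear equation with a slope matrix. So the bounded solution exists, is unique, and depends only on the past of $u$. Moreover,

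$$\|x[u](t)-x[u'](t)\|\le C|u-u'|(t)+C\int^te^{-(t-s)/2}|u-u'|(s)\,ds. \tag{A5}$$

From now on let $D(t)=\phi'(x[u](t))$ and $\chi(t,s)=U(t,s)WD(s)m$. The derivative of $x[u](t)$ in a direction $\delta u$ is

$$m\,\delta u(t)+\int^t\chi(t,s)\,\delta u(s)\,ds. \tag{A6}$$

Let $\mathcal V$ be the set of all vectors

$$\phi(x[u](t))-\mathbf 1,\qquad D(t)m,\qquad e^{(t-s)/5}D(t)\chi(t,s)\qquad(u\in\mathcal U_\Lambda,\ s\le t).$$

Write $u_t=u(t+\cdot)$ for the history up to time $t$, and $|u|_\lambda=\sup_{s\le0}e^{\lambda s}|u(s)|$. For any seminorm $[\,\cdot\,]$ on $\mathbb R^N$, integrating (A6) along the segment from $u'$ to $u$ gives

$$\big[\phi(x[u](t))-\phi(x[u'](t))\big]\le15\,|u_t-u'_t|_{1/8}\,\sup_{v\in\mathcal V}[v]. \tag{A7}$$

## Appendix B: Regularity of the readout

We use the conditioning method of Bolthausen and of Bayati and Montanari [15,16]. Call $v_1,\dots,v_k$ *queries* if each $v_j$ is a function of $Wv_1,\dots,Wv_{j-1}$ and of variables independent of $W$. Orthonormalize them for $\langle\cdot,\cdot\rangle$, skipping dependent vectors and padding at the end, to get $e_1,\dots,e_k$.

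Given the earlier answers, $W$ is a fresh Gaussian matrix on the orthogonal complement of the earlier queries. Thus the vectors $We_j/\gamma$ are independent standard Gaussian vectors. Chevet's inequality and Gaussian concentration [17] give two consequences, valid for all $v$ in the span of the queries.

- **(G1)** If $k\le N^{4/7}$, then $\|Wv\|_p\le C\|v\|$, except with probability $\exp(-N^{4/7}/2)$.
- **(G2)** Let a set $S$ with $|S|\ge4k$ be determined by an initial segment of the queries and their answers. Let $P$ project orthogonally to that segment. Then $\|WPv\|_S\le2\gamma\|v\|$, except with conditional probability $\exp(-|S|/8)$.

**Proposition B.** *In each setting the following hold w.h.p.*

*(a) $\|\chi(t,s)\|_p\le Ce^{-(t-s)/4}$ for all $u\in\mathcal U_\Lambda$ and $s\le t$.*

*(b) Let $r=\sup_{\mathcal V}\|v\|$. If, given the driven network, $\nu'$ has independent centered 1-subgaussian entries, then*
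$$\mathbb E_{\nu'}\sup_{v\in\mathcal V}N^{-1/2}|\nu'\cdot v|\le Cr^{1/4}.$$
*Always $r\le C$, and in (S) $r\le Cb_0^{-1/10}$.*

*(c) Let $S$ and $P$ be as in (G2) for a bounded number of queries, with $|S|/N$ bounded below w.h.p. Then $\|WPv\|_S\le2\gamma r+o(1)$ uniformly on $\mathcal V$.*

*(d) In (F) and (Q), $\mathbb E_\nu\sup_{u\in\mathcal U_\Lambda,t}N^{-1/2}|\nu\cdot\phi(x[u](t))|\le C\Lambda^{3/4}$ for all $\Lambda\ge1$, with $C$ independent of $\Lambda$.*

*Proof of (a).* By (A3), $\|\chi(t,s)\|\le Ce^{-(t-s)/2}$. For $t-s\ge\log N$ the claim follows from (A1), so assume $t-s<\log N$. In (Q) and (S), translate the final time to zero and work on $I=[-2\log N,0]$. In (F), take $I=[0,T]$.

Put a grid of step $\Delta=N^{-1/2}$ on $I$, and let $\lfloor t\rfloor$ be the last grid point at or before $t$. Let $\hat u(t)$ be $u(\lfloor t\rfloor)$ rounded to $\Delta\mathbb Z$, and let $\hat s=\lfloor s\rfloor$. Consecutive values of $\hat u$ differ by $O(\Delta)$, so there are only $\exp(O(\sqrt N\log N))$ pairs $(\hat u,\hat s)$. To each pair attach the scheme

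$$\hat x(t)=x^\circ(\lfloor t\rfloor)+m\hat u(t)+\hat z(\lfloor t\rfloor),\qquad \partial_t\hat z=-\hat z+W\phi(\hat x),$$
$$\partial_t\hat\chi=-\hat\chi+W\hat D(t)\hat\chi(\lfloor t\rfloor),\qquad \hat\chi(\hat s)=W\hat D(\hat s)m.$$

Here $\hat D=\phi'(\hat x)$, and $\hat z$ vanishes at the left end of $I$. A scheme makes $O(\sqrt N\log N)$ queries. Since $4/7>1/2$, a union bound shows that w.h.p. (G1) holds for every scheme.

The difference $z-\hat z$ obeys a linear equation with a slope matrix and a forcing of norm $O(\Delta)$. Its initial value is zero in (F), and otherwise has decayed to $O(\Delta)$ by time $\hat s$. From that time on, $\|x-\hat x\|\le C\Delta$, and so $\|D-\hat D\|_q\le CN^{-3/14}$.

Let $A=1+\sup_{t\in I,\,t\ge\hat s}e^{(t-\hat s)/4}\|\hat\chi(t)\|$. Duhamel's formula and (G1) give $\|\hat\chi(t)\|_p\le CAe^{-(t-s)/4}$. By (A1),

$$\|D(t)\hat\chi(t)-\hat D(t)\hat\chi(\lfloor t\rfloor)\|\le CAN^{-3/14}e^{-(t-s)/4}. \tag{B1}$$

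So $\hat\chi$ solves the equation of $\chi(\cdot,s)$ up to a forcing of this size. At time $s$ the two differ by at most $CAN^{-3/14}$. By (A3),

$$\|\chi(t,s)-\hat\chi(t)\|\le CAN^{-3/14}e^{-(t-s)/4}. \tag{B2}$$

It follows that $A\le C+CAN^{-3/14}$, so $A\le C$. Now (a) follows from $\|\chi\|_p\le\|\hat\chi\|_p+N^{3/14}\|\chi-\hat\chi\|$.

*Proof of (b).* By (a) and (A6), inequality (A5) holds in $\|\cdot\|_p$ with decay rate $1/4$. Fix $\eta\le1$ and put $T_\eta=C\log(2/\eta)$ with $C$ large. Elements of $\mathcal V$ with $t-s>T_\eta$ have norm at most $\eta$.

Suppose $|u-u'|\le\eta^{4/3}$ on $[t-2T_\eta,t]$, and use primes for quantities driven by $u'$. On $[t-T_\eta,t]$ we have $\|x-x'\|_p\le C\eta^{4/3}$, hence $\|D-D'\|_q\le C\eta$. The difference $\chi-\chi'$ starts from $W(D-D')m$ and is forced by $W(D-D')\chi$. Therefore $\|\chi-\chi'\|\le C\eta e^{-(t-s)/4}$, and corresponding elements of $\mathcal V$ differ by at most $C\eta$.

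The paths on this window have an $\eta^{4/3}$-net of size $\exp(CT_\eta\eta^{-4/3})$. Since $\|\dot x\|\le C$, (A1) shows that the dependence on $s$ and $t$ is Hölder with exponent $3/7$. In (Q) and (S) we may fix $t=0$ by translation. So the $\eta$-covering number of $\mathcal V$ is at most $\exp(C\eta^{-3/2})$. Dudley's inequality [17] gives the bound $C\int_0^r\eta^{-3/4}d\eta$.

In (S), (a), (A1) and (A4) give $r\le C\sup\|\sigma\|_q\le Cb_0^{-3/28}\le Cb_0^{-1/10}$.

*Proof of (c).* Precede each scheme by the given queries and by $\mathbf 1$. A union bound gives (G2) for all schemes. By (B1), (B2) and the bound on $x-\hat x$, every element of $\mathcal V$ is within $o(1)$ of the span of some scheme's queries. Elements with $t-s\ge\log N$ are themselves $o(1)$. Such an error contributes $o(1)$ to $\|WPv\|_S$, because $|S|/N$ is bounded below.

*Proof of (d).* By (A5), the vectors $\phi(x[u](t))$ have covering numbers at most $\exp(C(\Lambda/\eta)^{3/2})$. Their norms are at most one. Apply Dudley's inequality. ∎

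## Appendix C: Proofs of Theorems 1 and 3

### 1. The mean-field limit

*The kernel.* We have $|\phi|,|\phi'|,|\phi''|\le1$. By Gaussian interpolation, changing the covariance entries of $(z_\alpha,z_{\alpha'})$ by at most $a$ changes $\mathbb E\phi(x_\alpha)\phi(x_{\alpha'})$ by at most $2a$.

Regard Eq. (6) as a map on bounded positive semidefinite kernels, continuous in time. If two kernels differ by at most $a(t)$ at times up to $t$, with $a$ nondecreasing, their images differ by at most $4\gamma^2\int_0^ta(s)\,ds$. Picard iteration gives existence and uniqueness of $C$.

*Prescribed inputs.* Fix finitely many pairs $(\theta,u)$. In (A2), freeze the argument of $\phi$ on a time grid of fixed step $\Delta$. This changes the solution by $O(\Delta)$ in $\|\cdot\|$ and leaves a bounded number of queries.

The answers are bounded linear combinations of a fixed number of independent Gaussian vectors. The coefficient vectors have $\gamma^2$ times the inner products of the queries. For bounded Lipschitz test functions, the law of large numbers holds uniformly over bounded coefficients. Induction over the grid then shows that the inner products and the empirical law converge in probability to those given by (5) and (6) with rounded times.

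Letting $\Delta\to0$ and using the Volterra estimate above gives

$$\big\langle\phi(x[u](t)),\phi(x[u'](t'))\big\rangle\to C(\alpha,\alpha'),$$

together with convergence of the empirical law to that of (5). The convergence holds on path space because $\|\dot x\|\le C$. The empirical law is uniformly Lipschitz in $u$ for the Wasserstein distance, so it converges uniformly on the compact set $\mathcal U_\Lambda$.

In the convergent case, undoing the change of signs multiplies each neuron by an independent sign. This turns $|\zeta|$ into $\zeta$ and leaves $C$ unchanged.

*The field.* Put $\Xi_N(\theta,u,t)=N^{-1/2}\nu\cdot\phi(x[u](t))$. Given the driven network, Lindeberg's theorem shows that its finite-dimensional distributions converge to those of $\Xi$. The entropy bound in the proof of Proposition B(d) gives asymptotic equicontinuity. Hence $\Xi_N\to\Xi$ in law in $C(\mathcal U_\Lambda\times[0,T])$ for each $\Lambda$, jointly over the trials.

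*Closing the loop.* Consider the closed set of continuous fields $\Psi$ satisfying

$$\kappa|\Psi|\le\Lambda/2,\qquad |\Psi(\theta,u,t)-\Psi(\theta,u',t)|\le K\sup_{s\le t}|u-u'|(s)\qquad\text{on }\mathcal U_\Lambda.$$

By Proposition B(b,d) and (A7), $\Xi_N$ lies in this set with probability arbitrarily close to one, if first $\Lambda$ and then $K$ are large. By the portmanteau theorem, so does $\Xi$.

For a field in this set, Picard iteration gives a unique solution of (7) in $\mathcal U_\Lambda$. By Gronwall's inequality it depends continuously on the field. For $\Xi_N$ this solution is exactly the network trajectory, so convergence in law follows. Finally, $\Xi$ almost surely has a finite constant $K$ on every $\mathcal U_\Lambda$, which gives uniqueness among all Lipschitz paths. ∎

### 2. Vanishing motif strength

Work in (Q), where the constants are uniform in $\tau$. Let $M_\Lambda=\sup_{u\in\mathcal U_\Lambda}N^{-1/2}|\nu\cdot\phi(x[u](0))|$.

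By Proposition B(d) and a union bound, $\kappa M_{2^j}\le2^j/4$ for all $j\ge0$, except with probability $C\kappa+o(1)$. Since $x[0]=0$, Proposition B(b) and (A7) give $\kappa M_\Lambda\le\Lambda/2$ for all $\Lambda\le1$, with the same exceptional probability. Thus $\kappa M_\Lambda\le\Lambda/2$ for every $\Lambda>0$.

Take a trajectory bounded on $\mathbb R$, and let $\Lambda=\sup_t|b_N(t)|$. The trajectory equals $x[Lb_N]$, so $\Lambda\le\kappa M_\Lambda\le\Lambda/2$. Hence it is zero. The network is dissipative, and its global attractor is the union of such trajectories. The global attractor is therefore the origin. ∎

## Appendix D: From one feedback loop to an attracting manifold

We use two published theorems.

- **Takens** [18, Theorem 3]. Let $d=2\dim M+1$, and let $fH$ denote the derivative of $H$ along $f$. For generic smooth $(f,H)$, the map $E=(H,fH,\dots,f^{d-1}H)$ embeds $M$ in $\mathbb R^d$.
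- **Persistence** [19,20]. Let $M_0$ be a closed invariant submanifold of a smooth field $V$. Suppose the linearized flow contracts its normal bundle at a positive exponential rate exceeding every tangential contraction rate. Then every sufficiently $C^1$-close field has an invariant $C^1$ manifold $M'$ that is $C^1$-close to $M_0$. On a fixed neighborhood of $M_0$, its orbits satisfy $\operatorname{dist}(Y(t),M')\le Ce^{-at}\operatorname{dist}(Y(0),M')$, with uniform $C,a>0$.

After an arbitrarily small change of $(f,H)$, we may assume that $E$ is an embedding. Put $M_0=E(M)$, and let $\mathbf e$ be the last coordinate vector of $\mathbb R^d$.

### 1. A scalar equation carrying the flow

**Lemma D1.** *There is a smooth $G$ such that $V(Y)=(Y_2,\dots,Y_d,G(Y))$ equals $E_*f$ on $M_0$ and satisfies the hypothesis of the persistence theorem.*

*Proof.* We use the Gramian feedback of linear control theory [21]. Choose a smooth $G_0$ with $G_0\circ E=f^dH$. The corresponding field $V_0$ equals $E_*f$ on $M_0$. For $\xi\in M_0$ with orbit $\xi_t$, let $\mathbf e(t)$ be the normal class of $\mathbf e$ at $\xi_t$, transported back to $\xi$ by the linearized flow of $V_0$. For $K>0$ define

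$$\Gamma(\xi)=\int_0^1e^{-2Kt}\,\mathbf e(t)\mathbf e(t)^{\mathsf T}dt.$$

This form is positive definite. Indeed, a covector in its kernel gives a solution of $\dot n=-(\nabla V_0)^{\mathsf T}n$ with $n_d\equiv0$ on $[0,1]$. Then $\dot n_j=-n_{j-1}$ for $j\ge2$, so $n=0$.

Choose $G=G_0+G_1$, where $G_1$ vanishes on $M_0$ and has normal gradient $-\Gamma^{-1}\mathbf e$ there. In the transported frame along an orbit, a normal perturbation obeys $\dot v=-\mathbf e\mathbf e^{\mathsf T}\Gamma^{-1}v$, while $\dot\Gamma\ge2K\Gamma-\mathbf e\mathbf e^{\mathsf T}$. Hence

$$\frac{d}{dt}\,v^{\mathsf T}\Gamma^{-1}v\le-2K\,v^{\mathsf T}\Gamma^{-1}v.$$

The tangential flow does not depend on $K$, so it suffices to take $K$ large. ∎

### 2. The target functional

For $u=L\beta$, put $y=L^{d-1}u$ and $Y_j=c^{1-j}\partial_t^{j-1}y$ for $1\le j\le d$. The vector $Y=Y[u]$ is a linear function of $u,Lu,\dots,L^{d-1}u$. Since $(1+\partial_t)^dy=\beta$, it is the unique bounded solution of

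$$\dot Y_j=cY_{j+1}\ \ (j<d),\qquad \dot Y_d=c^{1-d}\big(\beta-\ell(Y)\big),\qquad \ell(Y)=\sum_{j=1}^d\binom d{j-1}c^{j-1}Y_j. \tag{D1}$$

Let $\psi$ be smooth, compactly supported and equal to one on an open ball $\Omega\supset M_0$. Set

$$F=\psi\,(\ell+c^dG),\qquad \Lambda=1+\sup|F|,\qquad \Phi_*(u)=F(Y[u](0)).$$

Fix $c$ so small that $c\operatorname{Lip}(\psi V)\le1/200$ and $|F-Y_1|<\varepsilon/3$ on $\Omega$.

For a functional $\Phi$ of histories $u\in\mathcal U_\Lambda$ on $(-\infty,0]$, let $\|\Phi\|_*$ be $\sup|\Phi|$ plus its Lipschitz constant for $|\cdot|_{1/8}$.

Work in (S), and let $B:\mathbb R^N\to\mathbb R$ be linear. For $\|v\|\le1$, let $x^v[u]$ solve (A2) from $x[u](0)+v$ at time zero, and put

$$\Theta(v)=\sup_{u\in\mathcal U_\Lambda,\ t\ge0}\big|B\phi(x^v[u](t))-B\phi(x[u](t))\big|.$$

**Lemma D2.** *There are $\varepsilon_1,\varepsilon_2>0$, independent of $N$ and $b_0$, such that the following holds on the event of Lemma A. If*

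$$\big\|B\phi(x[\cdot](0))-b_0-\Phi_*\big\|_*\le\varepsilon_1, \tag{D2}$$

*then $\dot x=-x+W\phi(x)+mB\phi(x)$ $\varepsilon$-realizes $(M,f)$ at speed $c$, and $|B\phi(X(\xi))-b_0-H(\xi)|<\varepsilon$. If also $\Theta(v)\le\varepsilon_2$, every trajectory from $X(M)+v$ converges to $X(M)$.*

*Proof.* We use the Lyapunov–Perron method, as in the theory of inertial manifolds for delay equations [22]. For $|\beta|\le\Lambda$, let $R(\beta)$ be the functional in (D2) evaluated at $L\beta$. Then $|R|\le\varepsilon_1$, and $R$ is $2\varepsilon_1$-Lipschitz for both $|\cdot|_{1/8}$ and $|\cdot|_{1/16}$.

*Reduction.* For $\xi\in\mathbb R^d$ consider, on $t\le0$,

$$Y(t)=\xi+\int_0^t\psi(Y(s))\big[cV(Y(s))+c^{1-d}R(\beta_s)\mathbf e\big]ds,\qquad \beta(t)=F(Y(t))+R(\beta_t). \tag{D3}$$

For small $\varepsilon_1$ the right side preserves $|\beta|\le\Lambda$. It is a $1/2$-contraction in the norm $|Y|_\lambda+|\beta|_\lambda/(4+4\operatorname{Lip}F)$, for both $\lambda=1/8$ and $\lambda=1/16$. So (D3) has a unique solution $(Y^\xi,\beta^\xi)$, Lipschitz in $\xi$ for both norms.

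By uniqueness, $\beta^\xi_t=\beta^{Y^\xi(t)}$. Thus $Y^\xi$ is a backward orbit of $c\tilde V$, where

$$\tilde V(\xi)=\psi(\xi)\big[V(\xi)+c^{-d}R(\beta^\xi)\mathbf e\big].$$

On $\Omega$, the supremum and the Lipschitz constant of $\tilde V-V$ are $O(\varepsilon_1)$. Define $\mathcal X(\xi)=x[L\beta^\xi](0)$.

*Smoothness.* The average of two driven solutions $x_\pm=x[L\beta_\pm]$ solves (A2) for the average input, up to a forcing of norm at most

$$C\sqrt N\,\|x_+-x_-\|^2\le C_Ne^{|t|/8}|\beta_+-\beta_-|_{1/16}^2.$$

By (A3), $x[L\beta](0)$ and $R(\beta)$ therefore preserve midpoints up to an error $C_N|\beta_+-\beta_-|^2_{1/16}$. Consequently the average of the solutions of (D3) at $\xi\pm w$ solves (D3) at $\xi$, with a residual at most $C_N|w|^2$ in the $1/8$-norm.

By contraction, this average is within $C_N|w|^2$ of the solution at $\xi$. So the second differences of $\tilde V$ and $\mathcal X$ are $O(|w|^2)$, uniformly in $\xi$. Continuous functions with this property are $C^{1,1}$.

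*The manifold.* For small $\varepsilon_1$, persistence gives an invariant manifold $M'\subset\Omega$ of $\tilde V$. It is a $C^1$-small graph over $M_0$ with respect to a fixed smooth tubular retraction. Projecting $\tilde V|_{M'}$ by this retraction and by $E^{-1}$ gives a $C^1$ field $\tilde f$ on $M$ that is $C^1$-close to $f$.

Along an orbit in $M'$ we have $\psi=1$, so $Y$ is a bounded solution of (D1) and equals $Y[L\beta]$. The second equation of (D3) then reads $b_0+\beta(t)=B\phi(x[L\beta](t))$. Hence $\mathcal X(Y(t))$ is a trajectory of the closed network. Also $\beta=F(Y)+R$, which gives the claim about $H$.

For $\xi,\xi'\in M'$, Eq. (D1) gives

$$|\xi-\xi'|\le C\int_{-\infty}^0e^{s/2}|\beta^\xi-\beta^{\xi'}|(s)\,ds.$$

Since $|\beta^\xi-\beta^{\xi'}|_{1/8}\le C|\xi-\xi'|$, the part $s<-T_0$ is at most $|\xi-\xi'|/2$ for large $T_0$. The rest is at most $C_N\|\mathcal X(\xi)-\mathcal X(\xi')\|$, because the network's backward flow is Lipschitz. So $\mathcal X$ embeds $M'$. Let $X$ be its composition with the identification $M\to M'$.

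*Attraction.* Start the network at $\mathcal X(\xi)+v$, with $\xi\in M'$ and $\Theta(v)\le\varepsilon_2$. Extend $\beta^\xi$ to $t\ge0$ by $\beta(t)=B\phi(x(t))-b_0$, and let $Y=Y[L\beta]$. While $|\beta|\le\Lambda$, (A3) gives

$$\beta(t)=F(Y(t))+R(\beta_t)+\vartheta(t),\qquad |\vartheta(t)|\le\min\big(\varepsilon_2,\ C_N\|v\|e^{-t/2}\big),$$

with $\vartheta=0$ for $t<0$. If $\varepsilon_1+\varepsilon_2<1$, the bound $|\beta|<\Lambda$ therefore persists.

While $Y$ stays in $\Omega$, the histories $(Y_t,\beta_t)$ solve (D3) at the point $Y(t)$ with residual at most $|\vartheta_t|_{1/8}$. By contraction,

$$|\beta_t-\beta^{Y(t)}|_{1/8}\le C|\vartheta_t|_{1/8},\qquad \dot Y=c\tilde V(Y)+O(|\vartheta_t|_{1/8}).$$

Choose a time $T_1$ over which the flow of $c\tilde V$ halves the distance to $M'$. Over each interval of that length, the actual distance is halved up to an error $C\sup|\vartheta_t|_{1/8}$. For small $\varepsilon_2$, $Y$ thus stays in the neighborhood given by persistence.

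Since $|\vartheta_t|_{1/8}\le C_N\|v\|e^{-t/8}$, the distance from $Y(t)$ to $M'$ is at most $C_N\|v\|e^{-a't}$ for some $a'>0$. By (A3) and (A5), $\|x(t)-\mathcal X(Y(t))\|$ obeys a bound of the same form. Finally $\Theta(v)\le C_N\|v\|$, so the argument applies on a full neighborhood of $X(M)$. ∎

## Appendix E: Feedforward circuits inside the random matrix

A *circuit* with $n$ units consists of functionals

$$y_l=u+w_{l0}+L\sum_{1\le j<l}w_{lj}\phi(y_j),\qquad \Phi=a_0+\sum_{l=1}^na_l\phi(y_l), \tag{E1}$$

evaluated at time zero, with real coefficients. We call $\Phi$ its output. The filter acts on functionals by $(L\Phi)(u)=\int_{-\infty}^0e^s\Phi(u_s)\,ds$, and $\|L\Phi\|_*\le\frac87\|\Phi\|_*$.

**Lemma E1.** *Every smooth function of $u,Lu,\dots,L^{d-1}u$ is a $\|\cdot\|_*$-limit of circuit outputs.*

*Proof.* Let $\mathcal A$ be the closure of the outputs. It is a linear space, and $\Phi\in\mathcal A$ implies $\phi(u+w+L\Phi)\in\mathcal A$ for every constant $w$.

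Translates of $\tanh$ span a dense subspace of $C^1$ on any compact interval. This is the usual duality argument [23]: a compactly supported distribution annihilating all translates is zero, since the Fourier transform of $\phi'$ never vanishes. Hence $\Psi(u+L\Phi)\in\mathcal A$ for every smooth $\Psi$ and every $\Phi\in\mathcal A$.

Taking $\Psi$ to be the identity gives $u\in\mathcal A$ and $L\mathcal A\subset\mathcal A$. So $\mathcal A$ contains the sine and cosine of every linear combination of $u,\dots,L^{d-1}u$ in which $u$ has a nonzero coefficient. That restriction is removed by continuity. Trigonometric polynomials are $C^1$-dense on compact sets. ∎

**Lemma E2.** *Fix a circuit with output $\Phi$. In (S), for every large $b_0$, w.h.p. there is a vector $h$, depending only on $(W,m)$ and with entries bounded independently of $N$, such that*

$$\big\|\langle h,\phi(x[\cdot](0))\rangle-b_0-\Phi\big\|_*\le Cb_0^{-1/10}+o(1).$$

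*Proof.* Divide the neurons into $n+1$ nearly equal blocks. Let $S_0$ be the neurons of block $0$ with $m_i\ge1$. Given $S_0,\dots,S_{l-1}$, let $O_l$ be the complement of their union. Let $S_l$ be the neurons $i$ of block $l$ for which each of

$$m_i-1,\quad b_0m_i+(W\mathbf 1_{S_0})_i-w_{l0},\quad (W\mathbf 1_{S_j})_i-w_{lj}\ \ (1\le j<l),\quad (W\mathbf 1_{O_l})_i$$

has absolute value at most $1/b_0$.

The rows of $W$ and the entries of $m$ in block $l$ are independent of the earlier sets. Given those sets, the displayed row sums are independent Gaussians. By induction their variances have positive limits. So $|S_l|/N$ converges in probability to a positive constant.

Let $P_l$ subtract the mean on each of $S_0,\dots,S_{l-1},O_l$. The set $S_l$ is determined by $m$ and the answers to the queries $\mathbf 1_{S_0},\mathbf 1,\mathbf 1_{S_1},\dots,\mathbf 1_{S_{l-1}}$, and $P_l$ projects orthogonally to these queries. So Proposition B(c) applies.

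Abbreviate $\phi(x[u])$ to $\phi$. On $S_l$, the error $\mathcal E_l=x[u]-y_l$ is exactly

$$\begin{aligned}\mathcal E_l={}&(m-1)u+\big(b_0m+W\mathbf 1_{S_0}-w_{l0}\big)\\&+L\Big[\langle\phi\rangle_{O_l}W\mathbf 1_{O_l}-\langle\sigma\rangle_{S_0}W\mathbf 1_{S_0}+WP_l(\phi-\mathbf 1)\\&\qquad+\sum_{1\le j<l}\big(\langle\phi\rangle_{S_j}W\mathbf 1_{S_j}-w_{lj}\phi(y_j)\big)\Big].\end{aligned}$$

We estimate its norm $\|\cdot\|_*$, measuring vectors in $\|\cdot\|_{S_l}$ and using (A7) for Lipschitz constants.

- The first two terms and the $O_l$ term are $O(1/b_0)$, by the definition of $S_l$.
- Hölder's inequality, (A4) and Proposition B(a) give $|\langle v\rangle_{S_0}|\le Cb_0^{-10/7}$ on $\mathcal V$. Hence $\|\langle\sigma\rangle_{S_0}\|_*\le Cb_0^{-10/7}$. Since $|W\mathbf 1_{S_0}|\le Cb_0$ on $S_l$, the $S_0$ term is $O(b_0^{-3/7})$.
- By Proposition B(b,c), the $P_l$ term is at most $Cb_0^{-1/10}+o(1)$. The constant does not depend on the fraction $|S_l|/N$.
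- The last sum is at most $C/b_0+C\sum_{1\le j<l}\|\langle\phi\rangle_{S_j}-\phi(y_j)\|_*$.

Next write $\phi(y+e)-\phi(y)=e\int_0^1\phi'(y+se)\,ds$. With the Cauchy–Schwarz inequality on $S_l$, this gives $\|\langle\phi\rangle_{S_l}-\phi(y_l)\|_*\le C\|\mathcal E_l\|_*$ whenever $\|\mathcal E_l\|_*\le1$. By induction all these errors are at most $Cb_0^{-1/10}+o(1)$. The lemma follows with

$$h=(b_0+a_0)\frac N{|S_0|}\mathbf 1_{S_0}+\sum_{l=1}^na_l\frac N{|S_l|}\mathbf 1_{S_l}.\qquad∎$$

## Appendix F: Proof of Theorem 2

Take $c,\Lambda,\Phi_*,\varepsilon_1,\varepsilon_2$ from Appendix D. By Lemmas E1 and E2, for all large $b_0$, w.h.p.,

$$\big\|\langle h,\phi(x[\cdot](0))\rangle-b_0-\Phi_*\big\|_*\le\varepsilon_1/2. \tag{F1}$$

Condition on $(W,m)$ in the event where (F1), Lemma A and Proposition B hold. Condition also on $\omega$ with $\|\omega\|\le2$.

*Part (i).* Let $\mathbb P$ be the law of $\nu$. Let $\mathbb Q$ be the product law under which $\nu_i$ has mean $\mu_i=h_i/(\kappa\sqrt N)$ and is still a unit-variance Gaussian, respectively a sign. In both cases

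$$\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le\exp\Big(\sum_i\mu_i^2\Big)=\exp(\|h\|^2/\kappa^2). \tag{F2}$$

Under $\mathbb Q$, the vector $\nu'=\nu-\mu$ has independent centered 1-subgaussian entries. The network's own readout decomposes as

$$B\phi=\frac{\kappa\,\nu\cdot\phi}{\sqrt N}=\langle h,\phi\rangle+\frac{\kappa\,\nu'\cdot\mathbf 1}{\sqrt N}+\frac{\kappa\,\nu'\cdot(\phi-\mathbf 1)}{\sqrt N}. \tag{F3}$$

The middle term does not depend on $u$. By the central limit theorem, the $\mathbb Q$-probability that its absolute value is at most $\varepsilon_1/4$ tends to a number $p_1>0$. This number does not depend on $b_0$.

By Proposition B(b) and (A7), the last term has expected norm $\|\cdot\|_*$ at most $Cb_0^{-1/40}$. Fix $b_0$ so large that this norm exceeds $\varepsilon_1/4$ with $\mathbb Q$-probability at most $p_1/4$.

Now let $v=\delta\omega$. The vectors $\phi(x^v[u](t))-\phi(x[u](t))$ have norm at most $C\delta e^{-t/2}$. By (A3) and (A5), their covering numbers are at most $\exp(C\eta^{-3/2})$. Dudley's inequality gives

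$$\mathbb E_{\mathbb Q}\Theta(\delta\omega)\le C\|h\|\delta+C\delta^{1/4}.$$

Fix $\delta\le1/2$ so small that $\Theta(\delta\omega)>\varepsilon_2$ has $\mathbb Q$-probability at most $p_1/4$.

Let $\mathcal G$ be the event that (D2) holds and $\Theta(\delta\omega)\le\varepsilon_2$. For large $N$ we have $\mathbb Q(\mathcal G)\ge p_1/3$. By the Cauchy–Schwarz inequality and (F2),

$$\mathbb P(\mathcal G)\ge(p_1/3)^2\exp(-\|h\|^2/\kappa^2).$$

The right side is bounded below independently of $N$. On $\mathcal G$, Lemma D2 gives all the claims of (i).

*Part (ii).* Use the readout $B\phi=\kappa N^{-1/2}\nu\cdot\phi+\langle h',\phi\rangle$, where

$$h'=h-a\frac N{|S_0|}\mathbf 1_{S_0},\qquad a=\frac{\kappa\,\nu\cdot\mathbf 1}{\sqrt N}.$$

Then

$$B\phi=\langle h,\phi\rangle+a\langle\sigma\rangle_{S_0}+\kappa N^{-1/2}\nu\cdot(\phi-\mathbf 1).$$

With probability at least $1-\varepsilon/3$, $|a|$ is bounded by a constant independent of $N$ and $b_0$. For large $b_0$ the second term then has norm at most $\varepsilon_1/4$. By Proposition B(b), so does the third, with probability at least $1-\varepsilon/3$.

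Together with (F1) this gives (D2), so Lemma D2 applies to $J+mh'^{\mathsf T}/N$. Undoing the change of signs in (4) gives the stated form of the perturbation. ∎
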